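# A Gap in the Consistent Bandwidths of Fixed-Step Gradient Clustering

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The clustering algorithm of Fukunaga and Hostetler moves every observation along an estimate of the normalized density gradient and repeats the operation on the moved data. We determine when two iterations with a fixed step reproduce two iterations with exact gradients. The density is smooth, positive, and periodic in $n\ge2$ dimensions, the kernel is smooth, even, nonnegative, and compactly supported, and the exact first step has a positive definite Jacobian. The bandwidth is $h=N^{-1/\gamma}$ with $\gamma>n+2$, so that one iteration is consistent. We prove that the second iteration is inconsistent if and only if $n+4-4/n\le\gamma\le n+6$, and we find the exact order of its error in that interval. The interval contains the usual optimal bandwidths for both the density and its gradient. For $n\ge3$, consistency is lost as the bandwidth decreases and is then regained.**

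## I. Introduction

Kernel estimates of a density in $n$ dimensions are consistent when the bandwidth $h$ tends to zero and $Nh^n\to\infty$, where $N$ is the sample size [1], [2]. Fukunaga and Hostetler [3] obtained the corresponding condition $Nh^{n+2}\to\infty$ for the gradient. They then proposed to cluster and filter data by repeating the transformation $X\mapsto X+a\nabla\ln p(X)$. Their analysis of this transformation uses exact gradients and a step $a$ determined by the density, whereas their algorithm estimates the gradient from observations that have already been moved. The moved observations are dependent, so the consistency theorem covers only the first iteration. We ask how far it extends to the second.

Cheng [4] called the recomputation of the estimate *blurring*. Arias-Castro, Mason, and Pelletier [5] and Arias-Castro and Qiao [6] proved consistency for algorithms without blurring. For the blurring algorithm, Chen [7] studied convergence and consistency with a fixed weight function, and Yamasaki and Tanaka [8] studied convergence on a fixed data set. Xu and Li [9] observed that explicit density-dependent steps of this kind lose derivatives even when exact gradients are available. To our knowledge, the bandwidths for which the estimated recursion follows the exact one have not been determined.

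Counting derivatives suggests the condition $Nh^{n+6}\to\infty$. We show that, for power-law bandwidths in a smooth periodic setting, this is the right condition in the plane. In three or more dimensions there is a second, separate range of consistent bandwidths. In that range the first step is a random gradient map with many folds. Such maps are familiar in cosmology as the Zel'dovich approximation [10], and our variance calculation is a counterpart of the power-law spectrum found there by Schneider and Bartelmann [11]. Here the map is non-Gaussian and is generated by the same points that it moves, and a limit law is needed in addition to a variance.

Section II states the main result. Section III interprets it and adds a lower bound valid for all estimates. Section IV summarizes, and the Appendix contains the proofs.

## II. Two Iterations of the Clustering Algorithm

### A. Exact and Estimated Recursions

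To exclude tail and boundary effects, let $X_1,\dots,X_N$ be independent with density $p$ on the torus $R^n/Z^n$. Functions are extended periodically, and displacements are recorded as vectors in $R^n$. The exact recursion starts from $p_0=p$ and is

$$T_i(x)=x+a\nabla\ln p_i(x),\qquad p_{i+1}=\text{density of }T_i(X)\text{ for }X\sim p_i. \tag{1}$$

We abbreviate $T_0$ to $T$. Let $k_h$ be the periodic extension of $h^{-n}k(x/h)$. The estimated recursion starts from $X_j^0=X_j$ and is

$$\hat p_i(x)=\frac1N\sum_{j=1}^N k_h(x-X_j^i),\qquad X_j^{i+1}=X_j^i+a\nabla\ln\hat p_i(X_j^i). \tag{2}$$

The error of a typical observation after two iterations is

$$\mathcal E_N=X_1^2-T_1(T(X_1)). \tag{3}$$

We call the second iteration *consistent* if $\mathcal E_N\to0$ in probability.

### B. Conditions

We assume the following.

1) The dimension is $n\ge2$, and $p$ is positive and infinitely differentiable.

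2) The step $a>0$ is fixed, and $B(x)=I+a\nabla^2\ln p(x)$ is positive definite for all $x$.

3) The kernel $k$ is an even, infinitely differentiable density supported in the unit ball, with $k(0)>0$.

4) The bandwidth is $h=N^{-1/\gamma}$ with $\gamma>n+2$.

Condition 2) holds for all small $a$. It makes $T$ a diffeomorphism, so $p_1$ is smooth and positive. Condition 4) is the consistency condition of [3] for power-law bandwidths. It gives $X_1^1-T(X_1)\to0$ in probability. Thus, up to a vanishing term, $\mathcal E_N/a$ is the error of the second gradient estimate.

### C. Consistency and Its Failure

Define

$$\Lambda=(Nh^{n+4})^{-1/2},\qquad s_N=\frac{\min(\Lambda,\Lambda^{-n/2})}{h}=\begin{cases}h^{(\gamma-n-6)/2},&\gamma\ge n+4,\\ h^{n(n+4-\gamma)/4-1},&\gamma\le n+4.\end{cases} \tag{4}$$

**Theorem 1.** *Under conditions 1)–4), the second iteration is consistent if and only if*

$$\gamma>n+6\qquad\text{or}\qquad n+2<\gamma<n+4-\frac4n. \tag{5}$$

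*If $n+4-4/n\le\gamma\le n+6$, then $s_N\ge1$, and $\mathcal E_N/s_N$ converges in distribution to a vector that is not almost surely zero. Unless $\gamma=n+4$, this limit is a mixture of nondegenerate centered Gaussian laws.*

Parts A–F of the Appendix prove the theorem. The second range in (5) is empty for $n=2$ and nonempty for every $n\ge3$.

## III. Interpretation and Consequences

### A. Origin of the Gap

The following account is informal and is not used in the proof. The noise in the first displacement has size $\Lambda h$ and varies over distances of order $h$. When $\Lambda$ is small, it compresses and dilates the data by a relative amount $\Lambda$. The second estimate differentiates these ripples and makes an error $\Lambda/h$.

When $\Lambda$ is large, each cell of width $h$ is spread over a region of width $\Lambda h$. A window of the second estimate then receives mass from about $\Lambda^n$ nearly independent cells. Averaging reduces the ripples to $\Lambda^{-n/2}$, and the error to $\Lambda^{-n/2}/h$. For $n\ge3$ this error can vanish while the displacement noise $\Lambda h$ also vanishes.

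### B. Choice of the Bandwidth

For nonnegative kernels, the usual optimal bandwidths have $\gamma=n+4$ for the density and $\gamma=n+6$ for its gradient [12]. Both lie in the gap. The first gives the largest order in (4), namely $1/h$. The second leaves an error of order one. When $n=3$, even the uniform consistency condition $Nh^{2n+2}\to\infty$ of [3] is insufficient, since it admits $8<\gamma\le9$.

The theorem can also be read with $h$ given and $N=h^{-\gamma}$. For $n\ge3$ and small $h$, a sample in the second range of (5) gives a small error. Enlarging that sample to size $h^{-(n+5)}$ gives an error of order $h^{-1/2}$.

### C. A Lower Bound for All Estimates

The threshold $n+6$ is the one for estimating third derivatives. This dependence on higher derivatives belongs to (1) itself, as a standard two-point argument shows.

**Theorem 2.** *Fix $a>0$ and integers $m\ge1$ and $\beta\ge2m-1$. Let $\mathcal P$ consist of the smooth positive periodic densities with $\|p-1\|_{C^\beta}\le1$ whose first $m-1$ exact steps are diffeomorphisms. There is $c>0$ such that, for all large $N$ and every estimate $\hat\Phi$ based on the sample,*

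$$\sup_{p\in\mathcal P}E\,|\hat\Phi-T_{m-1}\circ\cdots\circ T_0(0)|\ge cN^{-(\beta-2m+1)/(2\beta+n)}. \tag{6}$$

Part G of the Appendix contains the proof. The exponent in (6) is that of estimating a derivative of order $2m-1$.

## IV. Summary

Under conditions 1)–4), the gradient consistency theorem of [3] extends to a second fixed-step iteration on exactly the set (5). This set excludes both standard bandwidths and is disconnected for $n\ge3$.

Theorem 1 does not treat the vanishing step $a=h^2/(n+2)$ also used in [3], kernels outside condition 3), or densities with tails. The consistent bandwidths for three or more iterations remain to be found.

## Appendix

### A. Notation and Localization

Put

$$\epsilon=(Nh^n)^{-1/2},\qquad \delta=\epsilon/h=\Lambda h,\qquad L=\ln N.$$

Constants $c,C>0$ may depend on $p,k,a,n,\gamma$. The sign $\lesssim$ allows a constant and a fixed power of $L$. A term is *negligible* if it is $O(h^K)$ for every $K$. Since $\delta$ is a positive power of $h$, it absorbs powers of $L$. The same holds for $1/\Lambda$ when $\gamma<n+4$. Our Fourier convention is $g(u)=\int\hat g(\xi)e^{i\xi\cdot u}d\xi$.

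Let $p_h=k_h*p$ and $T_h=\mathrm{id}+a\nabla\ln p_h$. As $h\to0$, $T_h\to T$ with all derivatives. Hence the maps $T_h$ are uniformly bi-Lipschitz for small $h$, and the density $p_{1,h}$ of $T_h(X)$ converges to $p_1$ with all derivatives.

Choose a bounded Lipschitz function $G(u,v)$ equal to $v/u$ near the compact set of values of $(p,\nabla p)$. Let $\pi$ be the projection onto the ball of radius $\delta L$ about zero. For a finite configuration $\Pi$, write $\hat p=N^{-1}\sum_{x'\in\Pi}k_h(\cdot-x')$ and define the truncated step

$$S(x;\Pi)=T_h(x)+\pi\big(aG(\hat p(x),\nabla\hat p(x))-a\nabla\ln p_h(x)\big)=T_h(x)+\delta W(x). \tag{7}$$

Then $|W|\le L$, and $S(x;\Pi)$ depends only on the points within distance $h$ of $x$. Adding a point changes $S(x;\Pi)$ by at most $Ch\delta^2$. Adding $x$ itself changes it by at most $Ch^2\delta^2$, because $\nabla k(0)=0$.

Apply Bernstein's inequality conditionally on each $X_j$. Outside an event of negligible probability, $X_j^1=S(X_j;\{X_1,\dots,X_N\})$ for every $j$. We may therefore use $S$ for the first step. Then $X_1^2$ depends only on observations in a ball of radius $C(h+\delta L)$ about $X_1$.

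This ball has probability $q\to0$. The binomial law with parameters $N-1,q$ is within $q$ in total variation of the Poisson law with the same mean [13], and hence within $2q$ of the one with mean $Nq$. So we may replace $X_2,\dots,X_N$ by a Poisson process $\Pi$ of intensity $\mu(dx)=Np(x)dx$. We condition on $X_1=x_*$ and write $S(x)=S(x;\Pi)$. All relevant points lie in a ball of vanishing radius, which we treat as Euclidean.

Define

$$V(x)=\epsilon\int k\Big(\frac{x-x'}h\Big)(\Pi-\mu)(dx'),\qquad U(x)=\epsilon\int\nabla k\Big(\frac{x-x'}h\Big)(\Pi-\mu)(dx').$$

Their cumulants of order $j\ge2$ are $O(\epsilon^{j-2})$, so all their moments are bounded. The same is true of $W$, since $|W|\le C(|U|+|V|)$. For small fixed $c$, the event $|U(x)|+|V(x)|\le cL$ fails with negligible probability, and on it

$$W(x)=a\,\frac{U(x)-hV(x)\nabla\ln p_h(x)}{p_h(x)+\epsilon V(x)}. \tag{8}$$

We will compare $W(x+hz)$ with the smooth stationary Gaussian field

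$$W_x(z)=a\,p(x)^{-1/2}\int\nabla k(z-u)\,\mathcal W(du),$$

where $\mathcal W$ is white noise.

Finally, let $g$ be $k$ or a directional derivative of $k$, and set

$$A_g=\epsilon^2\sum_j g\Big(\frac{X_1^1-X_j^1}h\Big),\qquad I_g(y)=h^{-n}\int_{R^n} g\Big(\frac{y-S(x)}h\Big)p(x)\,dx. \tag{9}$$

The second gradient estimate is $A_{\nabla k}/(hA_k)$.

### B. Characteristic Functions and Small Balls

In this part $\gamma<n+4$. Consider at most three points $x+hz_j$, with $z_0=0$ and $|z_j|\le4\sqrt n$. For frequencies $\xi_j\in R^n$, put

$$Q=\operatorname{var}\sum_j\xi_j\cdot W_x(z_j),\qquad \theta=\delta\sum_j|\xi_j|.$$

**Lemma 1.** *Uniformly for $\sum_j|\xi_j|\le\delta^{-1/2}$, and up to a negligible term,*

$$\Big|E\exp\Big(i\Lambda\sum_j\xi_j\cdot W(x+hz_j)\Big)-e^{-\Lambda^2Q/2}\Big|\le C\theta e^{-\Lambda^2Q/5}. \tag{10}$$

*Proof.* The linear part of the phase is

$$F=\frac{a\Lambda}{p(x)}\sum_j\xi_j\cdot U(x+hz_j)=\int f\,d(\Pi-\mu).$$

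Here $|f|\le C\delta\theta$ and $\int f^2d\mu=\Lambda^2Q(1+O(h))$. Collect the values of $U$ and $V$ at the given points in a vector $Z=\int w\,d(\Pi-\mu)$. Then $|w|\le C\epsilon$ and $\int|w|^2d\mu\le C$.

Fix $K$, and expand the denominator of (8) to a sufficiently high order. We have $\epsilon\le h$, $p_h(x+hz_j)=p(x)+O(h)$, and $\Lambda h=\delta$. On the event $|Z|\le cL$, the phase is therefore $F+\theta P(Z)+O(h^K)$, where $P$ is a polynomial of bounded degree with bounded coefficients.

Since $\theta\le\delta^{1/2}$, the exponential of $i\theta P(Z)$ can also be expanded to a finite order. The expectation in (10) becomes

$$Ee^{iF}+\theta E\{e^{iF}\tilde P(Z)\}+O(h^K),$$

with $\tilde P$ another such polynomial. The complementary event contributes negligibly, by the Cauchy–Schwarz inequality.

For a complex vector $\zeta$ in the unit polydisc, the Poisson exponential formula gives

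$$Ee^{iF+\zeta\cdot Z}=\exp\int(e^v-1-v)\,d\mu,\qquad v=if+\zeta\cdot w.$$

Since $v=o(1)$ uniformly, the real part of the integrand is at most $-f^2/4+C|w|^2$. Cauchy's estimates in $\zeta$ now give $|E\{e^{iF}\tilde P(Z)\}|\le Ce^{-\Lambda^2Q/5}$.

At $\zeta=0$ the exponent is $-\frac12\Lambda^2Q(1+O(h+\delta\theta))$. Together with $h\Lambda\sqrt Q\le C\theta$, this gives $|Ee^{iF}-e^{-\Lambda^2Q/2}|\le C\theta e^{-\Lambda^2Q/5}$. Terms of $\tilde P$ beyond a fixed degree have coefficients tending to zero, so $C$ may be taken independent of $K$ for small $h$. ∎

**Lemma 2.** *Let $P_d(\omega)=\sum_j(\xi_j\cdot\omega)(z_j\cdot\omega)^{d-1}$, with norms taken in $L^2$ of the unit sphere. Then $Q\ge c\sum_{d=1}^3\|P_d\|^2$. In particular, for two points,*

$$Q\ge c\big(|\xi_0+\xi_1|^2+|z_1|^2|\xi_1|^2\big). \tag{11}$$

*Proof.* The transform $\hat k$ is bounded below by a positive constant on the unit ball. By Parseval's identity,

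$$Q\ge c\int_{|\omega|\le1}|\Gamma(\omega)|^2d\omega,\qquad \Gamma(\omega)=\sum_j(\xi_j\cdot\omega)e^{iz_j\cdot\omega}.$$

For a unit vector $e$, the function $t\mapsto\Gamma(te)$ is annihilated by $\prod_{j=0}^2(d/dt-iz_j\cdot e)^2$, with missing $z_j$ set to zero. The coefficients of these monic equations range over a compact set. A solution with nonzero initial data cannot vanish on $[1/2,1]$. By compactness, its $L^2$ norm on that interval is at least a constant times the norm of its derivatives of orders $0,\dots,5$ at zero. The derivative of order $d\ge1$ has modulus $d|P_d(e)|$. Integrate over $e$. ∎

**Lemma 3.** *Let $\chi_y(x)$ be the indicator of $|S(x)-y|\le2h$. Uniformly in $x$ and $y$, with integrals over $|z_j|\le4\sqrt n$,*

$$E\chi_y(x)\lesssim\Lambda^{-n},\qquad \int E\{\chi_y(x)\chi_y(x+hz_1)\}\,dz_1\lesssim\Lambda^{-2n}, \tag{12}$$

$$\int\Pr\{|S(x+hz_1)-S(x)|\le2h\}\,dz_1\lesssim\Lambda^{-n}, \tag{13}$$

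$$\iint E\{\chi_y(x)\chi_y(x+hz_1)\chi_y(x+hz_2)\}\,dz_1dz_2\lesssim\Lambda^{-3n+1/2}. \tag{14}$$

*Proof.* Esseen's inequality [14] bounds the probability of any ball of fixed radius by a constant times the integral of the modulus of the characteristic function over the unit ball. Apply it to the values of $S/h$. By Lemma 1, it suffices to integrate $e^{-c\Lambda^2Q}$ over bounded frequencies.

For one point this gives $C\Lambda^{-n}$. For two points, (11) gives $C\Lambda^{-n}(1+\Lambda|z_1|)^{-n}$. For their difference, take $\xi_0=-\xi_1$ to obtain $C(1+\Lambda|z_1|)^{-n}$. Integration proves (12) and (13).

For three points, choose orthonormal coordinates with $z_1=re_1$ and $z_2=te_1+r'e_2$, where $r,r'\ge0$. The coefficients of $P_1$ and $P_2$, together with the identity $P_3(e_1)-rP_2(e_1)=t(t-r)\xi_{2,1}$, show that

$$\begin{aligned}Q\ge c\Big(&|\xi_0+\xi_1+\xi_2|^2+|r\xi_1+t\xi_2+r'\xi_{2,1}e_2|^2\\&+r'^2\sum_{l\ge2}\xi_{2,l}^2+t^2(t-r)^2\xi_{2,1}^2\Big).\end{aligned}$$

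Integrating over $\xi_0,\xi_1,\xi_2$, in that order, bounds the probability by

$$C\Lambda^{-n}(1+\Lambda r)^{-n}(1+\Lambda r')^{-(n-1)}(1+\Lambda|t(t-r)|)^{-1}.$$

The last factor has integral $O(\Lambda^{-1/2})$ in $t$, because $|t(t-r)|\ge\min(|t|,|t-r|)^2$. The transverse part of $z_2$ contributes $\lesssim\Lambda^{-(n-1)}$, and $z_1$ contributes $\lesssim\Lambda^{-n}$. This proves (14). ∎

### C. Replacing the Sum by an Integral

**Lemma 4.** *For every $\gamma>n+2$,*

$$E|A_g-I_g(S(x_*))|\lesssim\delta h(1+s_N). \tag{15}$$

*Proof.* Put $\kappa=\min(1,\Lambda^{-n})$, and let $\chi(x)$ be the indicator of $|S(x)-S(x_*)|\le2h$. It vanishes unless $|x-x_*|\le C(h+\delta L)$. We first claim that

$$\begin{gathered}h^{-n}\int E\chi\,dx\lesssim1,\qquad h^{-n}\int_{|x-x_*|\le4h}E\chi\,dx\lesssim\kappa,\\ h^{-2n}\iint_{|x-x'|\le2h}E\{\chi(x)\chi(x')\}\,dx\,dx'\lesssim\kappa.\end{gathered} \tag{16}$$

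For $\Lambda\le1$ these follow from the size of the support. For $\Lambda>1$, use (13) on the region $|x-x_*|\le4h$. Elsewhere $S(x_*)$ is independent of $(S(x),S(x'))$, and (12) applies on a region of volume $\lesssim h^n\Lambda^n$.

Write $\Pi+x$ for the configuration with $x$ added, and let

$$f(x,\Pi)=\epsilon^2g\Big(\frac{S(x_*;\Pi+x_*+x)-S(x;\Pi+x_*+x)}h\Big).$$

Then $A_g=\epsilon^2g(0)+\sum_{x\in\Pi}f(x,\Pi-x)$. Let $D_{x'}$ denote the change caused by adding $x'$ to $\Pi$. For bounded $f$ and finite $\mu$, the Poisson Skorokhod identity [15] states that

$$E\Big(\sum_{x\in\Pi}f(x,\Pi-x)-\int f\,d\mu\Big)^2=E\int f^2d\mu+E\iint D_{x'}f(x)\,D_xf(x')\,d\mu\,d\mu.$$

The bounds following (7) give $|f|\le C\epsilon^2\chi(x)$ and $|D_{x'}f(x)|\le C\epsilon^2\delta^2\chi(x)$. Moreover, $D_{x'}f(x)=0$ unless $x'$ is within $h$ of $x$ or of $x_*$. The product of differences thus vanishes for $|x-x'|>2h$. By (16), the second moment is $\lesssim\epsilon^2+\delta^4\kappa$.

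It remains to remove the added points from $\int f\,d\mu$. This changes the argument of $g$ by $O(h\delta^2)$ if $|x-x_*|>h$, and by $O(\delta^2)$ otherwise. By (16), the expected change in the integral is $\lesssim h\delta^2+\delta^2\kappa$.

The total error is therefore $\lesssim h\delta+\delta^2\sqrt\kappa$. The last term equals $\delta^2hs_N$ when $\Lambda>1$ and is at most $h\delta$ when $\Lambda\le1$. ∎

### D. The Case $\gamma<n+4$

First fix $y$; all estimates will be uniform in $y$. Set $b=(y-T_h(x))/\delta$. The argument of $g$ in (9) is $\Lambda(b-W(x))$, only $|b|\le2L$ contributes, and

$$p(x)\,dx=\delta^np_{1,h}(y-\delta b)\,db. \tag{17}$$

Since $\hat g$ decreases rapidly, frequencies outside the range of Lemma 1 contribute negligibly throughout.

*1) Mean.* By Fourier inversion and Lemma 1, replacing $W(x)$ by $W_x(0)$ changes $Eg(\Lambda(b-W(x)))$ by at most

$$C\delta\int|\hat g(\xi)|\,|\xi|\,e^{-c\Lambda^2|\xi|^2}d\xi$$

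plus a negligible term. This is $O(\delta\Lambda^{-n-1})$ for $g=k$. For a derivative of $k$ it is $O(\delta\Lambda^{-n-2})$, because $\hat g(0)=0$. The resulting changes in $EI_g$ are $\lesssim h$ and $\lesssim h/\Lambda$, respectively.

After this replacement, the integral extends to all $b$ with negligible error. It then equals $k_h*\tilde p$ for $g=k$ and $h\,k_h*\nabla\tilde p$ for $g=\nabla k$, where

$$\tilde p(y)=\int p_{1,h}(y-\delta b)\,\varphi_{T_h^{-1}(y-\delta b)}(b)\,db$$

and $\varphi_x$ is the density of $W_x(0)$. This Gaussian density depends smoothly on $x$ and has integral one for each $x$. Differentiation under the integral shows that $\tilde p\to p_1$ in $C^1$. Hence

$$EI_k(y)=p_1(y)+o(1),\qquad EI_{\nabla k}(y)=h\nabla p_1(y)+o(h). \tag{18}$$

*2) Variance.* The contributions of $x$ and $x'$ are independent when $|x-x'|>2h$. By (12), $\operatorname{var}I_k(y)\lesssim\Lambda^{-n}\to0$.

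Now let $g=v\cdot\nabla k$ with $v\ne0$. Lemma 1 and $\hat g(0)=0$ give $|Eg(\Lambda(b-W(x)))|\le C\Lambda^{-n-1}$. Products of means thus contribute $\lesssim\Lambda^{-n-2}$ to the variance.

Put $x'=x+hu/\Lambda$ with $|u|\le2\Lambda$. By (17),

$$\Lambda^n\operatorname{var}I_g(y)=\iint M(b,u)\,p_{1,h}(y-\delta b)\,p(x')\,du\,db+o(1), \tag{19}$$

where $M$ is $\Lambda^n$ times the expected product of the two values of $g$. In Fourier inversion use the frequencies $\xi_0=t/\Lambda-\xi$ and $\xi_1=\xi$. This gives

$$M=\iint\hat g(t/\Lambda-\xi)\,\hat g(\xi)\,e^{it\cdot b+i\xi\cdot\eta}\,Ee^{-i\Lambda(\xi_0\cdot W(x)+\xi_1\cdot W(x'))}\,dt\,d\xi,$$

where $\eta=(T_h(x)-T_h(x'))/h=O(|u|/\Lambda)$. By (10) and (11), apart from negligible contributions, the integrand is dominated by

$$C|\hat g(\xi)|\exp\{-c(|t|^2+|u|^2|\xi|^2)\}. \tag{20}$$

This function is integrable in $(t,\xi,u)$, since $\hat g(0)=0$ makes $\int|\hat g(\xi)||\xi|^{-n}d\xi$ finite. Its integral outside the region $|t|,|\xi|,|u|\le\Lambda^{1/10}$ is $O(\Lambda^{-1/10})$.

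Let $H_x=DW_x(0)$. It is independent of $W_x(0)$ because $k$ is even. Inside the region just described, Taylor's formula in $L^2$ gives

$$\Lambda^2Q=\operatorname{var}(t\cdot W_x(0))+\operatorname{var}(\xi^TH_xu)+O(\Lambda^{-1/2}).$$

There we may also replace $\hat g(t/\Lambda-\xi)e^{i\xi\cdot\eta}$ by $\hat g(-\xi)$, with error $O(\Lambda^{-1/2})$. Using (10) and (20), and integrating in $t$, we obtain uniformly in $b$

$$\int M(b,u)\,p(x')\,du=p(x)\varphi_x(b)K_v(x)+O(\Lambda^{-1/10}+\delta^{1/2}),$$

where

$$K_v(x)=(2\pi)^n\iint|\hat g(\xi)|^2\exp\{-\tfrac12\operatorname{var}(\xi^TH_xu)\}\,d\xi\,du.$$

The function $K_v$ is positive. It is finite and continuous by the same domination. The remainder still vanishes after integration over $|b|\le2L$. Thus, with $x_y=T^{-1}(y)$,

$$\Lambda^n\operatorname{var}I_g(y)\to p_1(y)\,p(x_y)\,K_v(x_y)>0. \tag{21}$$

*3) Normality.* Divide the integral (9) into cubes of side $h$, and let $\zeta_l$ be their centered contributions. There are $\lesssim\Lambda^n$ relevant cubes, and their dependency graph has bounded degree.

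For such a family, the Kolmogorov distance between the standardized sum and the normal law is at most $C\sum E|\zeta_l|^3/(\operatorname{var}\sum\zeta_l)^{3/2}$, with $C$ depending only on the degree [16, Theorem 2.7]. By (14) and (21), this ratio is

$$\lesssim\Lambda^n\Lambda^{-3n+1/2}\Lambda^{3n/2}=\Lambda^{-(n-1)/2},$$

which tends to zero since $n\ge2$. As $v$ was arbitrary, $\Lambda^{n/2}(I_{\nabla k}(y)-EI_{\nabla k}(y))$ has a nondegenerate centered Gaussian limit.

*4) Evaluation at the moved observation.* Let $I_g^{\rm far}$ be the part of (9) with $|x-x_*|>2h$. At the possible values of $S(x_*)$, this random function is independent of $S(x_*)$. Let $Y'$ have the law of $S(x_*)$ and be independent of $\Pi$. Then $(S(x_*),I_g^{\rm far}(S(x_*)))$ and $(Y',I_g^{\rm far}(Y'))$ have the same law.

By (13) and (12), the omitted parts have expected modulus $\lesssim\Lambda^{-n}$ at both arguments. They are therefore $o_P(\Lambda^{-n/2})$. The preceding estimates apply conditionally on $Y'$, and $Y'\to y_*:=T(x_*)$. Consequently

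$$\begin{aligned}I_k(S(x_*))&=p_1(y_*)+o_P(1),\\ h^{-1}I_{\nabla k}(S(x_*))&=\nabla p_1(y_*)+s_NZ_N+o_P(1),\end{aligned} \tag{22}$$

where $Z_N$ has a nondegenerate centered Gaussian limit.

### E. The Case $\gamma\ge n+4$

Write $x=x_*$, $B=B(x)$, and $b_h(z)=(T_h(x)-T_h(x+hz))/h$. Then $b_h(z)\to-Bz$ locally uniformly, $|b_h(z)|\ge c|z|$, and

$$I_g(S(x))=\int g\big(b_h(z)+\Lambda[W(x)-W(x+hz)]\big)\,p(x+hz)\,dz. \tag{23}$$

Without the bracketed term, (23) is a convolution with $p_{1,h}$. It then equals $p_1(y_*)+o(1)$ for $g=k$, and $h\nabla p_1(y_*)+o(h)$ for $g=\nabla k$.

The fields $U(x+h\,\cdot)$ and $V(x+h\,\cdot)$ have Gaussian finite-dimensional limits, by their cumulants. They are tight on compact sets by Sobolev's inequality, since all their derivatives have bounded second moments. By (8), $W(x+h\,\cdot)$ converges in distribution to $W_x$, locally uniformly.

For large $|z|$, the integrand in (23) vanishes unless $\Lambda|W(x)-W(x+hz)|\ge c|z|/2$. This event has probability at most $C(\Lambda/|z|)^{n+1}$. For large $R$, the region $|z|>R$ thus contributes $O(\Lambda/R)$ in mean. We may pass to the limit on $|z|\le R$ and then let $R\to\infty$.

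If $\gamma>n+4$, then $\Lambda\to0$. Taylor's formula and $\int\nabla^2k=0$ yield (22), with $Z_N$ converging to

$$\Psi'(W_x):=-p(x)\int\nabla^2k(Bz)\,W_x(z)\,dz. \tag{24}$$

By Parseval's identity, the variance of this Gaussian vector in a direction $v\ne0$ is a positive multiple of

$$\int|\hat k(\omega)|^2\,|\hat k(B^{-1}\omega)|^2\,(v\cdot B^{-1}\omega)^2\,(\omega\cdot B^{-1}\omega)^2\,d\omega>0.$$

If $\gamma=n+4$, then $\Lambda=1$, and the integrals (23) converge jointly to $\Psi_g(W_x)$, where

$$\Psi_g(w)=p(x)\int g(w(0)-w(z)-Bz)\,dz.$$

Consider the separable Banach space of continuous fields with $w(z)=o(|z|)$ at infinity, normed by $\sup|w(z)|/(1+|z|)$. It contains $W_x$ almost surely, by stationarity and the Borel–Cantelli lemma. The functionals $\Psi_g$ are continuous on it, and $\Psi_k>0$ because $k(0)>0$.

The support of a centered Gaussian measure on this space is a linear subspace [17]. Since (24) is nondegenerate, that subspace contains a field $w$ with $\Psi'(w)\ne0$. For small $t\ne0$,

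$$\Psi_{\nabla k}(tw)=t\Psi'(w)+o(t)\ne0.$$

By continuity, $\Psi_{\nabla k}(W_x)\ne0$ with positive probability.

### F. Proof of Theorem 1

Since $X_1^1\to y_*$ in probability,

$$\mathcal E_N=a\Big(\frac{A_{\nabla k}}{hA_k}-\frac{\nabla p_1(y_*)}{p_1(y_*)}\Big)+o_P(1).$$

For $\gamma\ne n+4$, Lemma 4 and (22) give

$$\mathcal E_N=s_N\Big(\frac{aZ_N}{p_1(y_*)}+o_P(1)\Big)+o_P(1).$$

For $\gamma=n+4$, we have $s_N=1/h$, and Lemma 4 and Part E show that $\mathcal E_N/s_N$ converges in distribution to $a\Psi_{\nabla k}(W_{x_*})/\Psi_k(W_{x_*})$.

These conclusions hold conditionally on every $X_1=x_*$. Bounded convergence removes the conditioning. By (4), $s_N\to0$ exactly in the ranges (5), and $s_N\ge1$ otherwise. ∎

### G. Proof of Theorem 2

Choose a smooth function $\psi$ supported in the unit ball, with $\int\psi=0$, $\|\psi\|_{C^\beta}\le1$, and $\nabla\Delta^{m-1}\psi(0)\ne0$. Set

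$$\ell=N^{-1/(2\beta+n)},\qquad \tau_i=a^i\ell^{\beta-2i}.$$

We compare the uniform density with the periodic density $1+\tau_0\psi(x/\ell)$.

Suppose $p_i=1+\tau_i\psi_i(x/\ell)$, where $\psi_i$ is supported in the unit ball and tends to $(-\Delta)^i\psi$ with all derivatives. In the coordinate $u=x/\ell$, the next step is

$$u\mapsto u+\tau_{i+1}\frac{\nabla\psi_i(u)}{1+\tau_i\psi_i(u)}.$$

If $i+1\le m-1$, then $\tau_{i+1}\to0$. For large $N$ the step is then a diffeomorphism equal to the identity outside the ball. Since $\tau_i/\tau_{i+1}\to0$, the change-of-variables formula gives the same form for $p_{i+1}$, with $\psi_{i+1}=-\Delta\psi_i+o(1)$.

By induction the perturbed density belongs to $\mathcal P$ for large $N$, and its $m$ exact steps carry the origin to

$$\ell\tau_m\big(\nabla(-\Delta)^{m-1}\psi(0)+o(1)\big).$$

The uniform density leaves the origin fixed. The two targets are thus at least $c\ell^{\beta-2m+1}$ apart.

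The Kullback–Leibler divergence between the two sample laws is at most $N\tau_0^2\ell^n\int\psi^2=\int\psi^2$. Under a bounded divergence, every estimate has maximal expected error at least a constant times the separation of the targets [18, Chapter 2]. This proves (6). ∎
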